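# Repair algorithms with optimal retention rate for discounted {0-1} and multiple-choice knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarm algorithms for the Discounted {0-1} Knapsack Problem (D{0-1}KP) sample items independently and then repair the infeasible sample. We determine how much of the sample a repair algorithm can retain. Assume that each item fits into the knapsack alone, and that the sampling probabilities are known and satisfy the linear relaxation. For D{0-1}KP, every sampled item can be retained with probability $19/46$, and no larger constant is possible. For the multiple-choice knapsack problem with groups of arbitrary size, the exact constant is $(e-1)/(2e-1)$. If the groups are replaced by an arbitrary matroid, probability $1/3$ is attainable. The two optimal algorithms are not claimed to run in polynomial time. However, the same fractions of the expected sampled value can be retained in polynomial time, up to a factor $1-\varepsilon$.

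**Keywords:** Discounted {0-1} knapsack problem; Multiple-choice knapsack problem; Repair algorithm; Contention resolution; Matroid

## 1. Introduction

The Discounted {0-1} Knapsack Problem (D{0-1}KP), introduced by Guldan [10], offers items in groups of three: two goods and their discounted bundle. At most one item may be taken from each group. It is thus a special case of the Multiple-Choice Knapsack Problem (MCKP).

He et al. [11] gave exact and approximate algorithms for D{0-1}KP. One of them is a binary particle swarm, which sets every bit independently and passes the result to a greedy repair algorithm, GR-DKP. Its quality was assessed by experiment. This leaves a basic question. Suppose that a particle has found sampling probabilities which form an excellent fractional solution. How much of that solution can survive the repair?

In the theory of randomized rounding, a repair algorithm is called a contention resolution scheme, following Chekuri, Vondrák and Zenklusen [6]. The two constraints of D{0-1}KP have mostly been treated separately.

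- For one group of $k$ items, the optimal retention probability is $\gamma_k=1-(1-1/k)^k$ [7].
- For one knapsack, schemes were given in [1,6,8,12,14]. The best published guarantee that we know is $1/3$, due to Ma, MacRury and Stein [14], and it allows independent random sizes. Jiang, Ma and Zhang [12] proved the upper bound $(1-e^{-2})/2$.
- Goemans and Pan [9] obtained $1/2$ when the probabilities lie in the smaller *integral* knapsack polytope. In their multiple-choice version each group samples at most one item, so no conflict arises inside a group.

Applying [7] and then [14] as black boxes retains $19/81\approx0.235$ for D{0-1}KP and $(1-1/e)/3\approx0.211$ for MCKP. General ways to combine matroid and knapsack schemes appear in [1,6,8]. We know of no earlier exact constant for a knapsack with independently sampled item groups.

This article makes three contributions, all under the assumptions stated in the abstract: (1) a **T**icket **R**epair algorithm (TR), which treats both constraints together and retains $19/46\approx0.413$ for groups of at most three items and $(e-1)/(2e-1)\approx0.387$ for arbitrary groups; (2) a **B**ucket **R**epair algorithm (BR), which retains $1/3$ for a knapsack together with any matroid, matching the guarantee of [14] for a knapsack alone; and (3) instances showing that both constants of TR are optimal, whereas GR-DKP guarantees no positive constant.

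Section 2 gives the model. Sections 3 and 4 present TR and BR. Section 5 compares repair algorithms on worst-case instances, and Section 6 concludes.

## 2. Preliminary

**Definition 1.** An instance of MCKP has a finite set $N$ of items, partitioned into groups, and a capacity $C$. Item $j$ has value $p_j\ge0$ and weight $0<w_j\le C$. Its *size* is $a_j=w_j/C$. A set is *feasible* if it has total size at most $1$ and contains at most one item of each group. In D{0-1}KP, group $i$ consists of the items $3i,3i+1,3i+2$, with
$$p_{3i+2}=p_{3i}+p_{3i+1},\qquad \max(w_{3i},w_{3i+1})<w_{3i+2}<w_{3i}+w_{3i+1}.$$

Write $x(S)=\sum_{j\in S}x_j$ and $y^+=\max(y,0)$. The linear relaxation is
$$\mathcal P=\Big\{x\in[0,1]^N:\ x(G)\le1\text{ for every group }G,\ \ \sum_j a_jx_j\le1\Big\}.$$
The random set $R(x)$ contains each item $j$ independently with probability $x_j$. Items with $x_j=0$ are ignored.

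**Definition 2.** A *repair algorithm* receives $x$ and $R(x)$, and returns a possibly random feasible set $K\subseteq R(x)$. It has *retention rate* $c$ at $x$ if $\Pr[j\in K]\ge cx_j$ for every $j$.

Filling unused capacity afterwards, as GR-DKP does, does not reduce this rate. We use two standard facts.

**Lemma 1** ([6, Theorem 4.3]). *For any downward-closed family of feasible sets, retention rate $c$ is attainable at all $x$ in a relaxation if and only if, for all such $x$ and all $p\ge0$,*
$$\mathbb E\max\{p(K):K\subseteq R(x)\text{ feasible}\}\ge c\,p\cdot x .$$

**Lemma 2** (Hall's condition, cf. [3]). *Let $A$ be a random subset of a finite set $G$, and let $y\ge0$. Suppose $\Pr[A\cap S\ne\emptyset]\ge y(S)$ for all $S\subseteq G$. Then a randomized rule can choose at most one element of $A$ so that each $j$ is chosen with probability exactly $y_j$.*

**Proof.** Give each possible outcome of $A$ a supply equal to its probability, and join it to its elements. Give element $j$ demand $y_j$. By the max-flow min-cut theorem, all demands can be met. The flow defines the rule. □

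## 3. TR: the ticket repair algorithm

TR first holds a lottery that favours large items, and provisionally packs the winner. It then visits the groups in turn. Each group may keep the winner, if it owns it, or pack a sampled item that fits.

We treat two cases, with $\gamma$ as in Table 1. Put
$$c=\frac{\gamma}{1+\gamma},\qquad \kappa=\frac{1-\gamma}{\gamma}=\frac1c-2,\qquad \lambda_0=-\tfrac12\ln(1-2c),\qquad \lambda_1=\tfrac12\ln\frac{\lambda_0}{c}.$$
The estimates use upper bounds $\ell_i\ge\lambda_i$.

**Table 1.** Constants of TR.

| Groups | $\gamma$ | $c$ | $\kappa$ | $\lambda_0$ | $\lambda_1$ | $\ell_0$ | $\ell_1$ |
|---|---|---|---|---|---|---|---|
| arbitrary | $1-1/e$ | $\frac{e-1}{2e-1}$ | $\frac1{e-1}$ | $0.7449\ldots$ | $0.3270\ldots$ | $3/4$ | $1/3$ |
| at most 3 items | $19/27$ | $19/46$ | $8/19$ | $0.874\ldots$ | $0.3751\ldots$ | $7/8$ | $0.38$ |

### 3.1. The lottery and the algorithm

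Let $r_j=\min(1,2a_j)$, so that $\sum_jr_jx_j\le2$. For $i=0,1$ define
$$x_j^{(i)}=1-(1-x_j)e^{\lambda_ir_jx_j}.$$
By convexity in $\beta$, we have $(1-x)e^{\beta x}\le1-x+\beta x$ for $x,\beta\in[0,1]$. Hence
$$x_j(1-\ell_ir_j)\le x_j^{(i)},\qquad x_j^{(0)}\le x_j^{(1)}\le x_j. \tag{1}$$

Choosing a winner reveals information about the sample. The next lemma shows that a large independent part of the sample, the *reserve*, remains. Representing sampled items by Poisson copies is a known device; see, for example, [4].

**Lemma 3.** *There are a level $I\in\{0,1\}$, a winner $s\in N\cup\{\mathrm{none}\}$ and a reserve $Y\subseteq N$, jointly distributed with $R(x)$, such that:*

1. *$Y\subseteq R(x)$, and $s\in R(x)$ unless $s=\mathrm{none}$;*
2. *$\Pr[I=1]=2c$, and $s=\mathrm{none}$ when $I=0$;*
3. *$\Pr[s=j]=cr_jx_j$;*
4. *given $(I,s)$, the items belong to $Y$ independently, with probabilities $x_j^{(I)}$.*

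**Proof.** Take the following independent objects:

- tickets $J_1,J_2,\dots$, each equal to $j$ with probability $r_jx_j/2$ and to none otherwise;
- a Poisson variable $Z$ with mean $2\lambda_0$;
- a set $B$ containing the items independently with probabilities $x_j^{(0)}$.

Tickets equal to none are omitted from sets. The set $B\cup\{J_1,\dots,J_Z\}$ contains the items independently, with probabilities $1-(1-x_j^{(0)})e^{-\lambda_0r_jx_j}=x_j$. We take it as $R(x)$. Let $I=1$ exactly when $Z\ge1$, which has probability $2c$.

Put $\nu=2(\lambda_0-\lambda_1)$. The definition of $\lambda_1$ gives
$$\frac{\Pr[Z-1=n\mid Z\ge1]}{e^{-\nu}\nu^n/n!}=\frac{(2\lambda_0/\nu)^n}{n+1}.$$
This ratio equals $1$ at $n=0$ and is log-convex in $n$. It is therefore at most $1$ up to some index and at least $1$ afterwards. So, given $Z\ge1$, the variable $Z-1$ stochastically dominates a Poisson variable $Z'$ with mean $\nu$. Couple them so that $Z'\le Z-1$, independently of the tickets and of $B$.

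If $I=0$, let $s=\mathrm{none}$ and $Y=B$. If $I=1$, let $s=J_1$ and $Y=B\cup\{J_2,\dots,J_{Z'+1}\}$. In the second case, given $s$, the items lie in $Y$ independently with probabilities $1-(1-x_j^{(0)})e^{-\nu r_jx_j/2}=x_j^{(1)}$. □

**Algorithm 1.** TR.

1. Given $R(x)$, draw $(I,s,Y)$ from its conditional distribution in Lemma 3.
2. Let $K=\{s\}$, or $K=\emptyset$ if $s=\mathrm{none}$.
3. For each group $G$, in a fixed order:
   - Let $\Lambda$ be the total size of $K\setminus G$.
   - Let $A=(K\cap G)\cup\{j\in Y\cap G:a_j\le1-\Lambda\}$.
   - Choose at most one item of $A$ by the rule of Lemma 2 with $y_j=cx_j$. Replace $K\cap G$ by this choice.
4. Return $K$.

Selecting each item with *exactly* its target probability keeps the load under control. This idea is also used in [2,12].

**Theorem 1.** *For every $x\in\mathcal P$, TR is well defined and has retention rate $(e-1)/(2e-1)$. If all groups have at most three items, TR with the second row of Table 1 is well defined and has retention rate $19/46$.*

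The set $K$ is always feasible and contained in $R(x)$. By induction over the groups, it suffices to fix a group $G$ and a set $S\subseteq G$, and to prove
$$\Pr[A\cap S\neq\emptyset]\ge c\,x(S). \tag{2}$$
The rest of this section proves (2).

### 3.2. Reduction to one size threshold

Call an item *small* if $a_j\le1/2$, and *large* otherwise. Let $L$ be the list of small items of $S$ in nondecreasing order of size. Put
$$\rho=\sum_{j\in S}r_jx_j,\qquad h=x(S\setminus L),\qquad d=\sum_{j\in S\setminus L}x_j(1-a_j)\in[0,h/2].$$
Then $\Pr[s\in S]=c\rho$. If $L$ is empty, this already gives (2). Assume from now on that $L\ne\emptyset$.

When $G$ is visited, an item $j$ of an earlier group is in $K$ with probability $cx_j$. An item of a later group is in $K$ with probability $cr_jx_j\le cx_j$. Since $\sum_{j\in S}a_jx_j=(\rho+h-2d)/2$, we get
$$\mathbb E\Lambda\le\frac c2\big(2-\rho-(h-2d)\big). \tag{3}$$
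Earlier decisions did not use $Y\cap G$. So, given $(I,s)$, the set $Y\cap G$ is independent of $\Lambda$.

For $X\subseteq L$ write
$$\pi_i(X)=\prod_{j\in X}(1-x_j^{(i)}),\qquad q_i(X)=1-\pi_i(X),\qquad m(X)=\sum_{j\in X}x_j(1-r_j).$$
For a nonempty suffix $T$ of $L$ put
$$\mu=x(T),\qquad t=\frac1\mu\sum_{j\in T}r_jx_j,\qquad \alpha=1-2d\,\frac{1-t}{2-t},$$
$$\Delta(T)=\big[(1-t)\mu-(1-t)\,\alpha\,q_1(T)-\kappa\,q_0(T)\big]^+ .$$
Note that $m(T)=(1-t)\mu$. Let $U$ be the event that $s\in S$, or that some $j\in L\cap Y$ has $a_j\le1-\Lambda$. This event implies $A\cap S\ne\emptyset$.

**Lemma 4.** *Some nonempty suffix $T$ of $L$ satisfies $\Pr[U]\ge c\,(x(S)-\Delta(T))$.*

**Proof.** Write $T'=L\setminus T$, and let $a(T)$ be the least size in $T$. Choose $T$ to maximize
$$\sigma(T)=\frac{\pi_0(T')\,q_1(T)}{1-a(T)}.$$
Let $L_\Lambda=\{j\in L:a_j\le1-\Lambda\}$. We claim that
$$\pi_I(L_\Lambda)\le\pi_I(L)+\sigma(T)\Lambda .$$
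This is clear if $L_\Lambda=L$. Otherwise $X=L\setminus L_\Lambda$ is a nonempty suffix with $\Lambda>1-a(X)$. By (1),
$$\pi_I(L_\Lambda)-\pi_I(L)=\pi_I(L_\Lambda)q_I(X)\le\pi_0(L_\Lambda)q_1(X)\le\sigma(T)\Lambda,$$
which proves the claim.

The event $\{I=1,\ s\notin S\}$ has probability $c(2-\rho)$, and $\{I=0\}$ has probability $c\kappa$. Since $2a(T)\le t$, inequality (3) gives $\mathbb E\Lambda/(1-a(T))\le cb$, where
$$b=\frac{2-\rho-(h-2d)}{2-t}.$$
By conditional independence, $1-\Pr[U]=\mathbb E[\mathbf 1_{s\notin S}\,\pi_I(L_\Lambda)]$. Using the claim, and then $\pi_1(T')\le\pi_0(T')$ and $2+\kappa=1/c$, we obtain
$$\begin{aligned}\frac{1-\Pr[U]}c&\le(2-\rho)\pi_1(L)+\kappa\pi_0(L)+b\,\pi_0(T')q_1(T)\\&\le\pi_0(T')\Big[\frac1c-\rho-(2-\rho-b)q_1(T)-\kappa q_0(T)\Big].\end{aligned} \tag{4}$$

Every item of $T'$ has $r_j\le t$, and $x(L)\le1-h$. Hence $\rho\le h+t(1-h)$, and
$$2-\rho-b=\frac{(2-\rho)(1-t)+h-2d}{2-t}\ge(1-t)-\frac{h(1-t)^2-(h-2d)}{2-t}\ge(1-t)\alpha .$$
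The last step uses $h-2d\ge(h-2d)(1-t)^2$. So the right side of (4) is at most
$$\pi_0(T')\,\big[1/c-\rho-m(T)\big]+\Delta(T).$$

We have $\rho+m(T)+m(T')=x(S)\le1$, so the bracket is at least $1/c-1=1/\gamma$. The arithmetic–geometric mean inequality, concavity and (1) give
$$q_0(T')\ge\gamma\sum_{j\in T'}x_j^{(0)}\ge\gamma\,m(T').$$
Multiplication by $\pi_0(T')=1-q_0(T')$ therefore lowers the bracket by at least $m(T')$. Thus $(1-\Pr[U])/c\le1/c-x(S)+\Delta(T)$. □

Fix this suffix $T$. If $t=1$, then $\Delta(T)=0$ and (2) holds. Assume $t<1$, and put $u_i=1-\ell_it$.

**Lemma 5.** *Let $\eta=1/(e-1)$. If $|T|\le2$ one may instead take $\eta=1/3$, and if $|T|=1$ one may take $\eta=0$. Then $\Delta(T)\le(1-h)\delta^+$, where*
$$\delta=1-\frac{\kappa u_0}{1-t}-u_1\big(\alpha-\eta(1-h)\big).$$

**Proof.** Consider $|T|$ independent events whose probabilities sum to $u\le1$. At least one occurs with probability at least $u/(1+\eta u)$:

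- In general, the convex function $u/(1-e^{-u})$ lies below its chord $1+u/(e-1)$ on $[0,1]$.
- For two events, the probability is at least $u-u^2/4$, and $(1-u/4)(1+u/3)\ge1$.
- For one event the statement is trivial.

By (1), $\sum_{j\in T}x_j^{(i)}\ge\mu u_i$. Put $W=1+\eta(1-h)u_1\ge1$. As $\mu\le1-h$ and $u_0\le u_1$, we get $q_i(T)\ge\mu u_i/W$. Hence
$$\alpha q_1(T)+\frac{\kappa q_0(T)}{1-t}\ge\mu\Big(1-\frac\delta W\Big)\ge\mu(1-\delta^+).$$
So $\Delta(T)\le(1-t)\mu\delta^+\le(1-h)\delta^+$. □

### 3.3. Groups of arbitrary size

Take $\eta=\kappa=1/(e-1)$, which exceeds $4/7$. Then $\alpha\ge1-d\ge1-h/2\ge1-\kappa h$, so $\alpha-\eta(1-h)\ge1-\kappa$. Also $u_0/(1-t)\ge1+t/4$. Therefore
$$\delta\le1-\kappa\Big(1+\frac t4\Big)-\Big(1-\frac t3\Big)(1-\kappa)=\frac{t\,(4-7\kappa)}{12}\le0 .$$
Lemmas 4 and 5 give (2). This proves the first part of Theorem 1.

### 3.4. Groups of at most three items

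Here $\Delta(T)$ can be positive. We cover it by using a large item from the reserve.

Let $j\in S$ be large, with $a_j=\frac12+z<1$. Since $h-2d\ge2x_jz$ and $\rho\ge h$, Markov's inequality and (3) give
$$\Pr[s\notin S,\ \Lambda\le1-a_j]\ge1-c\rho-c\,\frac{2-\rho-2x_jz}{1-2z}\ge cD,\qquad D:=\kappa-\frac{2z(2-h-x_j)}{1-2z}.$$
Given any $(I,s,\Lambda)$ in this event, the probability that $j\in Y$ and $L\cap Y=\emptyset$ is at least $x_j^{(0)}(1-x(L))\ge x_j^{(0)}h$. In that case $j\in A$ although $U$ fails. So (2) holds if $\Delta(T)=0$, or if some such $j$ satisfies
$$h\,D\,x_j^{(0)}\ge\Delta(T). \tag{5}$$
The power series of $1-(1-x)e^{7x/8}$ has nonnegative coefficients. Its first two terms give
$$x_j^{(0)}\ge x_j/8+0.49\,x_j^2. \tag{6}$$

**Case 1: $S$ has no large item.** Then $\alpha=1$, and we show that $\Delta(T)=0$.

For $\beta\in[0,1]$ let $\phi(\mu)=(1-\mu/3)^3e^{\beta\mu}$. The sign of $\phi''$ is that of $(1-\beta(1-\mu/3))^2-1/3$, which is nondecreasing in $\mu$. So $\phi$ is first concave and then convex on $[0,1]$, where either part may be empty. It therefore lies below the line through $(0,1)$ with slope $\max(\phi'(0),\phi(1)-1)$.

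The arithmetic–geometric mean inequality gives $\pi_i(T)\le\phi(\mu)$ for $\beta=\ell_it$. Hence
$$q_i(T)\ge\mu\,\omega(\ell_it),\qquad \omega(\beta)=\min\{1-\beta,\ 1-(1-\gamma)e^\beta\}.$$
For $\beta\le0.38$ we have $\beta e^{-\beta}<8/27=1-\gamma$, so the minimum is its second term. It thus suffices to prove
$$\gamma(1-t)e^{0.38t}\le\omega(7t/8).$$
We check the two terms of this minimum.

First, $\gamma e^{0.38t}\le1+t/8$. This holds at $t=0$ and $t=1$, and hence on $[0,1]$ by convexity. Since $(1-t)(1+t/8)\le1-7t/8$, the first bound follows.

Second, $(1-t)e^{0.38t}\le(1-t)/(1-0.38t)\le1-0.62t$, and $e^{7t/8}\le1+1.4t$. Since $0.62\cdot19>1.4\cdot8$, we get
$$\gamma(1-t)e^{0.38t}+(1-\gamma)e^{7t/8}\le1,$$
which is the second bound.

**Case 2: $S$ has exactly one large item $j$.** Then $x_j=h$, $d=h(\frac12-z)$ and $|T|\le2$. Put $\varphi=(1-t)/(2-t)\le1/2$. Lemma 5 with $\eta=1/3$ has
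$$\delta=u_1\Big(2d\varphi-\frac h3\Big)-g(t),\qquad g(t)=\frac5{57}-\frac{19t}{75}+\frac t{19(1-t)} .$$
Let $E=(d-h/3)^+\le h/6$. Then
$$2d\varphi-\frac h3\le2\varphi E-2(1-2\varphi)E=E\,\frac{2-4t}{2-t}\le E\Big(1-\frac{3t}2\Big).$$
With $v=1-t$, the arithmetic–geometric mean inequality gives
$$g(t)\ge\frac1{19v}+0.2533v-0.2183>0,$$
$$g(t)-\frac1{20}\Big(1-\frac{3t}2\Big)\ge\frac1{19v}+0.1783v-0.1933>0 .$$
Hence $\delta\le(E-1/20)^+$, and so
$$\Delta(T)\le h(1-h)(z_0-z)^+,\qquad z_0=\frac16-\frac1{20h}.$$

We may assume $0<z<z_0$, which forces $h>0.3$. From $(h-0.6)^2\ge0$ we get $z_0\le5h/36$. For (5) it suffices to prove
$$\Big(\kappa-\frac{4z(1-h)}{1-2z}\Big)x_j^{(0)}\ge(1-h)(z_0-z)\qquad\text{for }0\le z\le z_0 .$$
The left side is concave in $z$ and the right side is linear, so we check the endpoints.

- At $z=z_0$, we have $(1-h)z_0\le5/144$ and $1-2z_0\ge2/3$. The bracket is at least $8/19-5/24>0$.
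- At $z=0$, by (6) and $h>0.3$, the left side is at least $0.11h$. The right side is at most $0.7\cdot5h/36<0.1h$.

**Case 3: $S$ has two large items.** Then $|T|=1$, and we take $\eta=0$. We have $\alpha=1-2d+2d/(2-t)$ and $u_1/(2-t)\ge1/2$, so $u_1\alpha\ge(1-2d)u_1+d$. Therefore
$$\delta\le d-\frac8{19}+0.38\,t\,(1-2d)-\frac{t+t^2}{19}.$$
At $d=2/5$ the right side is at most $-0.021+0.024t-0.052t^2<0$. Its slope in $d$ lies between $0$ and $1$. Hence $\delta\le(d-2/5)^+$.

We may assume $d>2/5$. Then $h>4/5$, and
$$\Delta(T)\le(1-h)(h/2-2/5)\le1/200 .$$
Let $j$ be the large item with the greater sampling probability, so that $x_j\ge h/2>2/5$. From $x_jz\le h/2-d$ we get $z\le(h-0.8)/h$. Thus
$$\frac{2z(2-h-x_j)}{1-2z}\le\frac{2(h-0.8)(2-1.5h)}{1.6-h}\le\frac13 ,$$
because on $[0.8,1]$ the numerator is at most $0.2$ and the denominator is at least $0.6$. So $D\ge5/57$. By (6),
$$hDx_j^{(0)}\ge0.8\cdot\frac5{57}\cdot0.128>\frac1{200}.$$
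This proves (5), and completes the proof of Theorem 1. □

## 4. BR: the bucket repair algorithm for an arbitrary matroid

Now replace the groups by a matroid on $N$ with rank function $\operatorname{rk}$. A feasible set is independent and has total size at most $1$. The relaxation requires $x\ge0$, $\sum_ja_jx_j\le1$, and $x(S)\le\operatorname{rk}(S)$ for all $S\subseteq N$. We still assume $0<a_j\le1$.

Lay the items along $[0,\infty)$ in nonincreasing order of size, giving item $j$ a half-open interval of length $x_j$. Let $a(y)$ be the size of the item at position $y$, and $0$ where there is no item. Then $a$ is nonincreasing and right-continuous, with $\int a\le1$.

Put $\theta=a(2)$. Then $\theta<1/2$, since otherwise the integral would exceed $1$. For $y<2$ define
$$\beta(y)=\min\Big\{1,\frac{a(y)-\theta}{1-2\theta}\Big\},\qquad V=1-\int_0^2\beta(y)\,dy .$$
We have
$$0\le\int_2^\infty a\le1-2\theta-\int_0^2(a-\theta)\le(1-2\theta)V. \tag{7}$$

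A Poisson process $\Pi$ of rate $1$ hits the items independently, with probabilities $1-e^{-x_j}\le x_j$. It can therefore be generated so that it hits only items of $R(x)$. The buckets below follow the rounding of Shmoys and Tardos [15]. The analysis by Poisson processes follows [5].

**Algorithm 2.** BR.

1. If $\Pi$ has a point in $[0,2)$, choose one uniformly, and keep it with probability $\frac{2}{3(1-e^{-2})}$. If a point $s$ is kept, put $\beta=\beta(s)$. Otherwise put $\beta=0$.
2. If $\beta<1$ and $V>0$, cut $[2,\infty)$ into buckets of length $b=V/(1-\beta)$. Keep one uniformly chosen point of $\Pi$ from each nonempty bucket.
3. Let $K$ be the set of items at the kept points. Return an independent subset of $K$ of maximum value.

**Theorem 2.** *For every matroid, every $x$ in the relaxation and every $p\ge0$, BR returns a feasible subset of $R(x)$ with expected value at least $p\cdot x/3$. Consequently, retention rate $1/3$ is attainable.*

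**Proof.** If step 2 is executed, then by (7) its points have total size at most
$$\sum_{i\ge0}a(2+ib)\le\theta+\frac1b\int_2^\infty a\le\theta+(1-2\theta)(1-\beta).$$
This equals $1-a(s)$ if $s$ exists, and $1-\theta$ otherwise. So $K$ always fits.

Fix $S\subseteq N$. For a set $X$ of points, let $f(X)$ be the rank of the items of $S$ hit by $X$. This function is monotone and submodular. Let $\Pi_\tau$ denote a Poisson process of rate $\tau$ on $[2,\infty)$. We use two consequences of submodularity.

(a) For fixed $X$, the function $\tau\mapsto\mathbb Ef(X\cup\Pi_\tau)$ is concave. Its derivative is the integral of the expected marginal gain of one point, and this is nonincreasing in $\tau$.

(b) Suppose we add to $X$ at most one random point of an interval, with density at least $\tau$ throughout the interval. The expected gain is at least that of adding a Poisson process of rate $\tau$ on the interval. Indeed, the gain from a set is at most the sum of the gains from its points.

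Put $\tau=1/(1+V)$, $F=\mathbb Ef(\Pi_\tau)$ and $g(y)=\mathbb E[f(\Pi_\tau\cup\{y\})-f(\Pi_\tau)]$. Then $g(y)\le f(\{y\})$.

Given step 1, the buckets choose their points independently, with density
$$\frac{1-e^{-b}}b\ge\frac1{1+b}\ge(1-\beta)\tau .$$
Apply (b) to each bucket in turn, and then apply (a). Given $s=y$, the expected rank of $K\cap S$ is at least
$$\beta(y)f(\{y\})+(1-\beta(y))(F+g(y))\ge(1-\beta(y))F+g(y).$$
If no point $s$ is kept, it is at least $F$. These bounds also hold when step 2 is skipped, because then $\beta=1$ or, by (7), no item lies in $[2,\infty)$.

The point $s$ has density $1/3$ on $[0,2)$, and is absent with probability $1/3$. Hence
$$3\,\mathbb E\operatorname{rk}(K\cap S)\ge(2+V)F+\int_0^2g. \tag{8}$$

For any $X$, consider the items of $S$ spanned by those items of $S$ that $X$ hits. Their total $x$-value is at most $f(X)$. Every other item of $S$ has marginal gain $1$. Taking expectations with $X=\Pi_\tau$ gives $x(S)\le F+\int_0^\infty g$. By (a), $\int_2^\infty g\le F/\tau=(1+V)F$. So the right side of (8) is at least $x(S)$.

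Finally, let $S_v=\{j:p_j>v\}$. By the matroid greedy algorithm, the value returned is $\int_0^\infty\operatorname{rk}(K\cap S_v)\,dv$. Its expectation is at least $\frac13\int_0^\infty x(S_v)\,dv=p\cdot x/3$. Lemma 1 gives the last assertion. □

## 5. Comparison on worst-case instances

**Theorem 3.** *No retention rate above $19/46$ can be guaranteed for all D{0-1}KP instances and all $x\in\mathcal P$. For groups of $k$ items, no rate above $\gamma_k/(1+\gamma_k)$ can be guaranteed. For MCKP, and hence for matroids, no rate above $(e-1)/(2e-1)$ can be guaranteed.*

**Proof.** Take $n$ groups with weights $(2,2,3)$ and probabilities $(\frac13,\frac13,\frac13)$. Add one group with weights $(C-1,C-1,C)$ and probabilities $(0,0,1-\frac{7n}{3C})$, where $C=n^2$ and $n\ge3$. These are valid discounted weights, and $x\in\mathcal P$.

Give every light item score $1$, and give the item of weight $C$ score $\gamma_3n$. Let $M$ be the number of light groups that meet $R(x)$. It is binomial with parameters $n$ and $\gamma_3$. The item of weight $C$ excludes all others, so the expected score of any repaired set is at most
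$$\mathbb E\max(M,\gamma_3n)\le\gamma_3n+\sqrt n .$$
Retention rate $c$ gives expected score at least $c(1+\gamma_3)n-O(1)$. Letting $n\to\infty$ yields $c\le\gamma_3/(1+\gamma_3)=19/46$.

The same argument, with light groups of $k$ unit-weight items of probability $1/k$, gives $\gamma_k/(1+\gamma_k)$. Finally, let $k\to\infty$. □

**Example 1.** As described in [11, Section 4.3.1], GR-DKP restores the capacity constraint by deleting items in increasing order of value-to-weight ratio. It then adds items that fit.

Let $C>3$. Take one group with weights $(2,2,3)$, values $(4,4,8)$ and probabilities $(0,0,1)$. Take a second with weights $(C-1,C-1,C)$, values $(C,C,2C)$ and probabilities $(0,0,1-3/C)$. Then $x\in\mathcal P$ and $p\cdot x=2C+2$.

The bundle of weight $3$ is always sampled and has the highest ratio. No item of the second group fits beside it, so GR-DKP always returns value $8$. It therefore guarantees no positive fraction of the sampled value.

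TR uses exact distributions in Lemma 2, and we do not bound its running time. For the value guarantee, a simple efficient algorithm suffices.

**Corollary 1.** *Let $y\in[0,1]^N$ be any sampling vector for an MCKP instance with rational data, and let $0<\varepsilon<1$. In time polynomial in the input length and $1/\varepsilon$, and without knowing $y$, one can find a feasible subset of $R(y)$ with expected value at least*
$$(1-\varepsilon)\,c\,\max\{p\cdot x:\ x\in\mathcal P,\ x\le y\}.$$
*Here $c=(e-1)/(2e-1)$ in general, and $c=19/46$ for groups of at most three items.*

**Proof.** Run Lawler's fully polynomial approximation scheme for MCKP [13] on the items of $R(y)$. For $x\le y$ we can couple $R(x)\subseteq R(y)$. By Theorem 1, the optimum on $R(y)$ has expectation at least $c\,p\cdot x$. □

**Table 2.** Guaranteed retention rates on the linear relaxation.

| Constraint | [7] followed by [14] | This article | Upper bound |
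|---|---|---|---|
| D{0-1}KP | $0.235$ | $19/46$ | $19/46$ |
| MCKP | $0.211$ | $\frac{e-1}{2e-1}$ | $\frac{e-1}{2e-1}$ |
| Matroid and knapsack | not applicable | $1/3$ | $\frac{e-1}{2e-1}$ |

## 6. Conclusions and further works

We determined the optimal retention rates for D{0-1}KP and MCKP under independent sampling from the linear relaxation. In both cases $1/c=1/\gamma+1$, where $\gamma$ is the optimal rate for the groups alone. The capacity constraint thus adds exactly $1$ to the reciprocal of the rate.

Three questions remain open.

1. Is $\gamma_k/(1+\gamma_k)$ attainable for every $k\ge2$? We proved this for $k=3$ and for the limiting case of unbounded groups.
2. Is $(e-1)/(2e-1)$ attainable for every matroid?
3. What is the best fraction of *value* that can be retained when the values satisfy $p_{3i+2}=p_{3i}+p_{3i+1}$? It is at least $19/46$ by Theorem 1. It is at most $3/7$, by the instance of Theorem 3 with light values $(1,1,2)$, light probabilities $(\frac12,\frac12,0)$ and heavy value $3n/4$.
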